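\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Imag}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Exponential Rates for Fully Connected Neural Network Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider binary classification by fully connected networks that minimize the square loss with an $\ell_p$ penalty on the weights. Tepakbong, Zhou and Zhou proved polynomial excess risk bounds for these classifiers and asked whether the hard margin condition allows exponential rates. We show that it does. If the regression function $\eta$ is merely continuous, then for every marginal distribution and every $0<p<\infty$, a $\tanh$ network of fixed size, trained with their objective, recovers the Bayes classifier with probability at least $1-Ce^{-cn}$. The same holds at every depth, for every locally Lipschitz non-polynomial activation, when the outputs are clipped below the margin. Given a lower bound on the mass of sufficiently small balls, the exponent can then be brought arbitrarily close to the minimax one. Under the hypotheses of the earlier theorems, the rate is exponential for all these activations with no change of clipping. Under the low-noise condition with exponent $q$ and $\eta\in\mathcal C^s$, we obtain the minimax rate $n^{-s(q+1)/(s(q+2)+d)}$ up to logarithms. Finally, ReLU networks with weight decay, tuned without knowledge of the distribution, attain any prescribed rate $e^{-o(n)}$ on separated classes, which is best possible.
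\end{abstract}

\section{Introduction}

This article is about how quickly a neural network trained on $n$ labelled points approaches the Bayes risk. Smoothness of the regression function $\eta$ alone gives rates slower than $n^{-1/2}$, which deteriorate with the dimension. Margin conditions \citep{mammen} limit the mass of the region where $\eta$ is close to zero, and lead to much faster rates. Under the strongest of them, the \emph{hard margin condition}, the excess risk of local polynomial and kernel classifiers decays exponentially in $n$ \citep{audibert,koltchinskii,vigogna}.

For fully connected networks, \citet{tzz} obtained rates $n^{-\alpha}$ under this condition, with $\alpha$ growing with the smoothness of $\eta$. In their Section 3.4.2 they ask whether exponential rates are possible when $\eta\in\mathcal C^s$. We answer in the affirmative, and continuity of $\eta$ turns out to be enough.

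The difficulty is approximation. A fixed network cannot represent $\eta$, and a small $L^2$ error does not rule out a wrong sign on a set of small mass. A larger network has a smaller error, but it can also be steeper, so the difficulty persists. We avoid it by limiting the \emph{amplitude} of the network. The square loss then targets a truncation of $\eta$, which under a hard margin takes only two values.

\subsection{Related works}

The results we improve are Theorem 4, Corollary 1 and Theorem 8 of \citet{tzz}. They assume that unpenalized empirical minimizers are almost surely bounded (their (A3)), that the risk is subanalytic (their (A4)), and that $\eta$ is smooth, either in a distribution-adapted sense (their (A5)) or in the usual one. For $\tanh$ networks and $\eta\in\mathcal C^s$, their hard margin rate is $n^{-\alpha/r}$ for $\alpha<s/B_2$, where $r>1$ measures the flatness of the risk and $B_2\ge4d^2$. Their low-noise rate is slower than $n^{-\min\{1,q/2\}/r}$. They obtain an exponential rate only when $\eta$ is itself a network, again under (A3) and (A4).

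\citet{hu} prove an exponential bound for shallow networks in the neural tangent kernel regime. It concerns noiseless labels, and includes a further failure probability that vanishes only at infinite width. The work closest to ours in method is that of \citet{cabannes} on kernel support vector machines, which assumes a polynomial lower bound on the mass of balls. We borrow two ideas from it: a two-valued target is easy to fit on separated classes, and a Lipschitz function that errs at a point is inaccurate on a ball. Sup-norm bounds for least squares networks offer another route to sign recovery \citep{ding,peng}. They use regularity of the design, together with additional constraints or penalties on the network.

Under the low-noise condition, minimax rates up to logarithms are known for networks trained with the hinge loss \citep{kim,zhang}. The distinction between rates $e^{-cn}$ and $e^{-o(n)}$ appears in the theory of universal agnostic learning of \citet{hanneke}.

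\subsection{Our Contributions}

\begin{itemize}
\item Theorem \ref{thm:all} gives exponential rates for all standard activations and all depths, with a clipping level below the margin. Theorem \ref{thm:lower} shows that its exponent is essentially optimal.
\item Corollary \ref{cor:one} keeps the clipping level $1$ of \citet{tzz}. Under the hypotheses of their three results above, it replaces each polynomial rate by an exponential one, without using (A4) or smoothness.
\item Theorem \ref{thm:tanh} also keeps the clipping level $1$, and drops (A3) as well. For $\tanh$ networks it gives an exponential rate under the hard margin condition, which answers their question. Under the low-noise condition it gives the minimax rate up to logarithms.
\item Theorem \ref{thm:decay} treats ReLU networks of unlimited width with weight decay, with no margin condition and no bound on the parameters. Theorem \ref{thm:universal} shows that the resulting rates are optimal for distribution-free tuning.
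\end{itemize}

\subsection{Notations}

Let $\X=[0,1]^d$. Distances and Lipschitz constants on $\X$ refer to $|\cdot|_\infty$, and $B(x,r)$ is the open ball in $\X$. We write $\|\cdot\|$ for the norm of $L^2(\rho_X)$ and $\Exp_n$ for the sample mean. We set $\sgn 0=1$ and $\clip_D(u)=\max\{-D,\min\{u,D\}\}$. The covering number $\Cov(\Hc,\eps)$ is the smallest size of a sup-norm $\eps$-cover of $\Hc$ with centres in $\Hc$. The symbols $\lesssim$ and $\asymp$ hide constant factors.

\section{Problem setting}

We observe $n$ independent pairs $(x_i,y_i)\in\X\times\{-1,1\}$ with law $\rho$. Let $\rho_X$ be the marginal on $\X$ and $\eta(x)=\Exp[Y\mid X=x]$. The excess risk of $f:\X\to\R$ is
\begin{equation}\label{eq:excess}
\Ec(f):=\Prob(\sgn f(X)\ne Y)-\Prob(\sgn\eta(X)\ne Y)=\int_{\{\sgn f\ne\sgn\eta\}}|\eta|\,d\rho_X .
\end{equation}

\subsection{Empirical Risk Minimization}

We call an activation $\sigma$ \emph{admissible} if it is locally Lipschitz and not a polynomial. This covers every activation in the results of \citet{tzz} quoted above. An architecture $\mathbf a=(d,a_1,\dots,a_{L-1},1)$ of depth $L\ge2$ and a clipping level $D\in(0,1]$ define
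\[
g_\theta=T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_1,\qquad f_\theta=\clip_D\circ\, g_\theta .
\]
Here $T_l:\R^{a_{l-1}}\to\R^{a_l}$ is affine, and $\theta\in\R^P$ lists all weights and biases. Given $0<p<\infty$, $\lambda\ge0$ and $R>0$, we let $\hat f=f_{\hat\theta}$, where $\hat\theta$ is any measurable choice of global minimizer of
\begin{equation}\label{eq:erm}
\Exp_n\big[(f_\theta(X)-Y)^2\big]+\lambda|\theta|_p^p\qquad\text{over }\Theta=\{|\theta|_\infty\le R\}.
\end{equation}
The estimator of \citet{tzz} is the case $D=1$, with a particular rule for breaking ties. Up to rescaling, lowering $D$ amounts to enlarging the labels, a device used in practice by \citet{hui}.

Write $\Hc=\{f_\theta:\theta\in\Theta\}$. For $R<\infty$ the map $(x,\theta)\mapsto g_\theta(x)$ is Lipschitz on $\X\times\Theta$. Hence there are $\Lambda,K>0$, depending only on $(\sigma,\mathbf a,R)$, such that
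\begin{equation}\label{eq:complexity}
\text{each $f\in\Hc$ is $\Lambda$-Lipschitz,}\qquad \Cov(\Hc',\eps)\le(K/\eps)^P\quad\text{for }\Hc'\subseteq\Hc,\ 0<\eps\le1 .
\end{equation}

\begin{definition}
The triple $(\mathbf a,R,D)$ \emph{achieves an exponential rate} for $\rho$ if there are $\lambda_0,C,c>0$ such that, for all $n\ge1$ and all $\lambda\in[0,\lambda_0]$,
\[
\Exp\,\Ec(\hat f)\le\Prob\big(\Ec(\hat f)>0\big)\le Ce^{-cn}.
\]
\end{definition}

\subsection{Technical Assumptions}

Let $S_+$ and $S_-$ be the supports of the measures $\max\{\eta,0\}\rho_X$ and $\max\{-\eta,0\}\rho_X$, and let $S=S_+\cup S_-$. We use the following conditions.
\begin{itemize}
\item[\textbf{(A1)}] \emph{Low noise}: for some $q,C_0>0$, $\Prob(|\eta(X)|\le u)\le C_0u^q$ for all $u>0$.
\item[\textbf{(A2)}] \emph{Hard margin}: for some $\delta\in(0,1]$, $|\eta(X)|\ge\delta$ almost surely.
\item[\textbf{(S)}] \emph{Separation}: for some $\gamma\in(0,1]$, $\dist(S_+,S_-)\ge\gamma$.
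\end{itemize}
The distance to an empty set is infinite. For comparison, we also record the part of Assumption (A3) of \citet{tzz} that concerns the sample.
\begin{itemize}
\item[\textbf{(A3)}] There is $R_0<\infty$ such that almost surely, for every $n\ge1$, problem \eqref{eq:erm} with $D=1$, $\lambda=0$ and $R=\infty$ has a minimizer with $|\theta|_\infty\le R_0$.
\end{itemize}

\begin{lemma}\label{lem:sep}
\textup{(i)} If \textup{(A2)} holds and $\eta$ is continuous, then \textup{(S)} holds.

\textup{(ii)} Suppose \textup{(A3)} holds for one architecture and one admissible activation. Then $\supp\rho_X$ is a disjoint union of compact sets $U_+,U_-,F$, where $F$ is finite and $\eta=\pm1$ almost everywhere on $U_\pm$. In particular \textup{(S)} holds, and \textup{(A1)} implies \textup{(A2)}.
\end{lemma}

Thus (A3) permits label noise at only finitely many points, while (S) permits it everywhere. The marginal will enter our bounds through
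\[
m(r):=\inf_{x\in\supp\rho_X}\rho_X(B(x,r)),\qquad r>0 .
\]
This number is always positive. Indeed, cover the support by finitely many balls of radius $r/2$ centred in it. Each has positive mass, and each ball in the infimum contains one of them.

\section{Main results}

\subsection{A general upper bound for classes of bounded amplitude}

Fix $\tau>0$ and $0\le\beta\le\tau/2$ with $\tau+\beta\le1$. Let $\mathcal K$ be the convex set of measurable $f$ such that $\sup|f-b|\le\tau$ for some $b\in[-\beta,\beta]$. For a given $b$, the function pointwise closest to $\eta$ is $\eta_b:=b+\clip_\tau(\eta-b)$. Choose $b^*\in[-\beta,\beta]$ minimizing $\|\eta_b-\eta\|$. Then $\bar f:=\eta_{b^*}$ is the projection of $\eta$ onto $\mathcal K$, and we set
\[
\Delta(f):=\|f-\eta\|^2-\|\bar f-\eta\|^2,\qquad \Pi_n(t):=2\Cov(\Hc,t/100)\,e^{-nt/600}.
\]

\begin{theorem}\label{thm:general}
Let $\Hc=\{f_\theta:\theta\in\Theta\}\subseteq\mathcal K$ be any parametric family, and let $\hat\theta$ minimize the objective in \eqref{eq:erm} over $\Theta$.
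\begin{itemize}
\item[(i)] If $t>0$ and $\Delta(f_{\theta_0})+\lambda|\theta_0|_p^p\le t/8$ for some $\theta_0\in\Theta$, then $\Delta(\hat f)+\lambda|\hat\theta|_p^p<t$ with probability at least $1-\Pi_n(t)$.
\item[(ii)] Every $f\in\mathcal K$ satisfies $\Ec(f)\le2\Delta(f)/\tau+\int_{\{|\eta|<\tau/2\}}|\eta|\,d\rho_X$.
\end{itemize}
\end{theorem}

Part (i) is a version of the standard fast rate for the square loss relative to a convex set \citep{lee}. What matters here is the choice of $\mathcal K$: the network has to approximate only $\bar f$, and may stay far from $\eta$.

\subsection{Exponential rates for general activations}

\subsubsection{Upper bounds}

Let $\mathcal P(\delta,\gamma,r,w)$ be the set of distributions that satisfy (A2), (S) and $m(r)\ge w$. Put
\[
I(w,\delta):=-\log\Big(1-w\big(1-\sqrt{1-\delta^2}\big)\Big).
\]

\begin{theorem}\label{thm:all}
Let $\sigma$ be admissible, $L\ge2$ and $\gamma\in(0,1]$. There are $W_*,R_*,M_*>0$, depending only on $(\sigma,d,L,\gamma,p)$, with the following property. Take any architecture of depth $L$ whose hidden widths are at least $W_*$, any $R\in[R_*,\infty)$, and $\Lambda,K$ as in \eqref{eq:complexity}.
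\begin{itemize}
\item[(a)] Assume \textup{(A2)} and \textup{(S)}, and let $D\le\delta$. Set $t=\frac14D^2\,m\big(\min\{\gamma,D/(2\Lambda)\}\big)>0$. Then for all $n\ge1$ and $0\le\lambda\le t/(8M_*)$,
\[
\Prob\big(\Ec(\hat f)>0\big)\le2(100K/t)^P e^{-nt/600}.
\]
\item[(b)] For $\delta,\eps\in(0,1)$ there is $D_0=D_0(\delta,\eps)>0$ such that the following holds. Fix $D\le D_0$, $0<r\le\min\{\gamma,\eps D/(2\Lambda)\}$ and $w\in(0,1]$, and let $\lambda=\lambda_n\to0$. Then
\[
\sup_{\rho\in\mathcal P(\delta,\gamma,r,w)}\Exp\,\Ec(\hat f)\le\exp\big(-nI((1-\eps)w,\delta)+o(n)\big).
\]
\end{itemize}
\end{theorem}

In (a), a single triple $(\mathbf a,R,D)$, chosen from $\delta$ and $\gamma$, works for every marginal. In the next two situations the clipping level need not be lowered.

\begin{corollary}\label{cor:one}
\textup{(a)} Assume \textup{(A3)} and either \textup{(A1)} or \textup{(A2)}. For every admissible $\sigma$ and every depth $L\ge2$, the triple $(\mathbf a,R,1)$ achieves an exponential rate once the hidden widths and $R<\infty$ are large enough.

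\textup{(b)} Assume \textup{(A2)} and $\eta\in\mathcal C^s(\X)$ for an integer $s>(d+3)/2$, and let $\sigma$ be the ReLU. There is $M>0$ such that $\big((d,W,1),\sqrt{M/W},1\big)$ achieves an exponential rate for every sufficiently large $W$.
\end{corollary}

\subsubsection{Lower bounds}

The exponent in Theorem \ref{thm:all}(b) cannot be improved beyond the factor $1-\eps$.

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,1)$, $\gamma\in(0,1]$, $r>0$ and $w\in(0,1/2]$. Every sequence of classifiers $\hat c_n$ satisfies
\[
\sup_{\rho\in\mathcal P(\delta,\gamma,r,w)}\Exp\,\Ec(\hat c_n)\ge e^{-nI(w,\delta)-o(n)},
\qquad
\sup_{\rho\in\mathcal P(\delta,\gamma,r,1/n)}\Exp\,\Ec(\hat c_n)\ge\frac{\delta}{8n}\quad(n\ge2).
\]
Both bounds remain true if $\eta$ is required to be affine.
\end{theorem}

By the second bound, the constants in any rate faster than $1/n$ must depend on the marginal. This is also why our results are compatible with the polynomial lower bound in Theorem 6 of \citet{tzz}, whose hard distributions change with $n$.

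\subsection{Optimal rates with the original clipping: tanh activation}

A $\tanh$ network with two neurons in its last hidden layer limits its own amplitude. If $R\le1/3$, it lies in $\mathcal K$ with $\tau=2R$ and $\beta=R$, and clipping at $1$ has no effect.

\begin{theorem}\label{thm:tanh}
Let $\sigma=\tanh$, $D=1$ and $0<p<\infty$. The marginal $\rho_X$ is arbitrary.
\begin{itemize}
\item[(a)] Assume \textup{(A2)} and that $\eta$ is continuous, or more generally \textup{(A2)} and \textup{(S)}. Let $0<R\le\delta/6$. Then $((d,W,2,1),R,1)$ achieves an exponential rate for every $W$ above a threshold depending on $\rho$ and $R$.
\item[(b)] Assume \textup{(A1)} and $\|\eta\|_{\mathcal C^s(\X)}\le H$ for an integer $s\ge1$. Put
\[
\eps_n=\Big(\frac{\log^{d+1}n}{n}\Big)^{\frac{s}{s(q+2)+d}} .
\]
For $n\ge n_0$ there is an architecture $(d,W_1,W_2,2,1)$, of size polynomial in $n$, such that for $R=\eps_n$ and $0\le\lambda\le\eps_n^{q+2}/P$,
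\[
\Exp\,\Ec(\hat f)\le C\Big(\frac{\log^{d+1}n}{n}\Big)^{\frac{s(q+1)}{s(q+2)+d}} .
\]
Here $n_0$, $C$ and the sequence of architectures depend only on $(d,s,q,C_0,H)$.
\end{itemize}
\end{theorem}

Up to the logarithm, (b) matches the minimax lower bound $n^{-s(q+1)/(s(q+2)+d)}$ of \citet[Theorem 4.1]{audibert}, restated for (A1) as Theorem 9 of \citet{tzz}.

\subsection{Distribution-free tuning: wide ReLU networks with weight decay}

So far the hyperparameters have depended on $\rho$. We now remove this dependence, together with the margin condition and the parameter bound.

\begin{theorem}\label{thm:decay}
Let $\sigma$ be the ReLU, $L\ge2$, $0<p\le2$, $R=\infty$ and $D=\lambda$. Assume only \textup{(S)}, and take $W_*$ from Theorem \ref{thm:all}. There is $\lambda_*=\lambda_*(\rho,L,p)\in(0,1]$ such that for every architecture of depth $L$ with hidden widths at least $W_*$, every $0<\lambda\le\lambda_*$ and every $n\ge1$,
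\[
\Prob\big(\Ec(\hat f)>0\big)\le\exp\big(C_d\lambda^{-d(2+L/p)}-n\lambda^2/20\big),
\]
where $C_d$ depends only on $d$.

In particular, let $0\le h_n=o(n)$, take $\lambda_n=\max\{(h_n/n)^{1/3},1/\log n\}$, and let the hidden widths tend to infinity at any speed. Then every $\rho$ satisfying \textup{(S)} has $\Exp\,\Ec(\hat f)\le e^{-h_n}$ for all large $n$.
\end{theorem}

No single method can replace $h_n$ by a linear function of $n$, even with a slope that depends on $\rho$.

\begin{theorem}\label{thm:universal}
Fix $\delta\in(0,1)$, and let $\mathcal Q$ be the set of distributions satisfying \textup{(A2)} with $\eta\in\mathcal C^\infty(\X)$. There is $\rho_0\in\mathcal Q$ with the following property. If $\Exp_\rho\,\Ec(\hat c_n)\to0$ for every $\rho\in\mathcal Q$, then $\Exp_{\rho_0}\Ec(\hat c_n)\ge e^{-o(n)}$.
\end{theorem}

\section{Conclusion and discussion}

Fully connected networks trained with the penalized square loss attain exponential rates under the hard margin condition, as kernel methods do. Neither a density assumption nor any information on the loss landscape is needed. Three questions remain.
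\begin{itemize}
\item \textbf{Clipping at $1$ for other activations.} With $D=1$ and general label noise, we cover $\tanh$ for continuous $\eta$ and the ReLU for $s>(d+3)/2$. We do not know whether continuity suffices for the ReLU or the logistic sigmoid at this clipping level.
\item \textbf{Size of the constants.} The widths and $1/m(r)$ may be exponentially large in $d$, and Theorem \ref{thm:all}(b) concerns radii much smaller than $\gamma$. It would be useful to reach radii comparable to $\gamma$.
\item \textbf{Optimization.} Like the results they improve, our theorems concern global minimizers. They make no claim about gradient descent.
\end{itemize}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:sep}}

(i) The sets $\{\eta\ge\delta\}$ and $\{\eta\le-\delta\}$ are compact and disjoint. By (A2) they contain $S_+$ and $S_-$ respectively.

(ii) An affine function can send two distinct vectors to any two real numbers, and $\sigma$ takes at least two values. Going through the layers, we see that for any $x_1\ne x_2$ some network of the given architecture equals $1$ at $x_1$ and $-1$ at $x_2$. So when $n=2$, $x_1\neq x_2$ and $(y_1,y_2)=(1,-1)$, every unpenalized minimizer interpolates the data. Networks with $|\theta|_\infty\le R_0$ share a Lipschitz constant $\Lambda_0\ge2$. With $\gamma=2/\Lambda_0$, (A3) therefore gives
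\[
\Prob\big(y_1=1,\ y_2=-1,\ 0<|x_1-x_2|_\infty<\gamma\big)=0 .
\]
Let $V_\pm$ be the support of $(1\pm\eta)\rho_X$. The set $\{(x,x'):0<|x-x'|_\infty<\gamma\}$ is open and null for the product of these two measures, so it misses $V_+\times V_-$. Consequently each point of $F:=V_+\cap V_-$ is at distance at least $\gamma$ from every other point of $V_+\cup V_-=\supp\rho_X$. Hence $F$ is finite, and the sets $U_\pm:=V_\pm\setminus F$ are compact. As $U_\pm$ misses $V_\mp$, we have $\eta=\pm1$ almost everywhere on $U_\pm$.

It follows that $S_\pm=U_\pm\cup\{z\in F:\pm\eta(z)>0\}$, which gives (S). Under (A1), $\eta$ does not vanish at any of the finitely many atoms in $F$, which gives (A2). \qed

\subsection{Upper bounds}

\subsubsection{Proof of Theorem \ref{thm:general}}

(i) For $f\in\mathcal K$ let $Z_f=(f(X)-Y)^2-(\bar f(X)-Y)^2$. Then $\Exp Z_f=\Delta(f)$, $|Z_f|\le4$ and $|Z_f-Z_g|\le4|f(X)-g(X)|$. Since $\bar f$ is a projection onto a convex set,
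\begin{equation}\label{eq:proj}
\|f-\bar f\|^2\le\Delta(f),
\end{equation}
and so $\Exp Z_f^2\le16\Delta(f)$. Put $u=\Delta(f)/2+t/8$, so that $\Exp Z_f^2\le32u$. Bernstein's inequality \citep[Chapter 2]{blm} gives, for either sign,
\[
\Prob\big(\pm(\Exp_nZ_f-\Delta(f))\ge u\big)\le\exp\Big(-\frac{nu^2}{2\Exp Z_f^2+8u/3}\Big)\le e^{-3nu/200}\le e^{-nt/600}.
\]
Apply the upper tail to $f_{\theta_0}$, and the lower tail to each member of a minimal $(t/100)$-cover of $\Hc$. With probability at least $1-\Pi_n(t)$ none of these deviations occurs. In that case, optimality of $\hat\theta$ gives
\[
\Exp_nZ_{\hat f}+\lambda|\hat\theta|_p^p\le\tfrac32\Delta(f_{\theta_0})+\tfrac t8+\lambda|\theta_0|_p^p\le\tfrac{5t}{16}.
\]
If $g$ is a member of the cover within $t/100$ of $\hat f$, then also
\[
\tfrac12\Delta(\hat f)\le\tfrac12\Delta(g)+\tfrac{2t}{100}\le\Exp_nZ_g+\tfrac t8+\tfrac{2t}{100}\le\Exp_nZ_{\hat f}+\tfrac t8+\tfrac{6t}{100}.
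\]
Hence $\frac12\Delta(\hat f)+\lambda|\hat\theta|_p^p\le(\frac7{16}+\frac6{100})t<\frac t2$.

(ii) Let $\sup|f-b|\le\tau$ with $|b|\le\beta$. By the choice of $b^*$,
\begin{equation}\label{eq:pointwise}
\Delta(f)\ge\int\big[(f-\eta)^2-(\eta_b-\eta)^2\big]\,d\rho_X ,
\end{equation}
and the integrand is nonnegative. The interval $[b-\tau,b+\tau]$ contains $[-\tau/2,\tau/2]$. So where $f\eta\le0$ and $|\eta|\ge\tau/2$, the integrand is at least $\eta^2-(|\eta|-\tau/2)^2\ge\tau|\eta|/2$. Now use \eqref{eq:excess}. \qed

\subsubsection{Preliminary results}

Under (S), define $c^*=\pm1$ on $S_\pm$. Call $f$ \emph{faulty} if $c^*(x)f(x)\le0$ for some $x\in S$. By \eqref{eq:excess}, a function that is not faulty has zero excess risk. For $x\in S$ and $r\le\gamma$, the function $c^*$ is constant on $B(x,r)\cap S$, and $c^*(x)\eta=|\eta|$ almost everywhere on $B(x,r)$. Under (A2) we have $S=\supp\rho_X$.

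\begin{lemma}\label{lem:realize}
Let $\sigma$ be admissible and $L\ge2$.

\textup{(i)} There are $W_*,R_*$, depending only on $(\sigma,d,L,\gamma)$, such that under \textup{(S)} some $\theta_*$ of depth $L$, with hidden widths at most $W_*$ and $|\theta_*|_\infty\le R_*$, satisfies $c^*g_{\theta_*}\ge1$ on $S$.

\textup{(ii)} Under \textup{(A3)}, some network $g$ of depth $L$ satisfies $\clip_1\circ\,g=\eta$ almost everywhere.
\end{lemma}

\begin{proof}
The unclipped networks of depth $L$ and arbitrary widths form a linear space $\mathcal G_L$. For a continuous non-polynomial $\sigma$, the space $\mathcal G_2$ is dense in the continuous functions on any compact set \citep{leshno}. Composing with a univariate network of depth $2$ that approximates the identity raises the depth by one. So every $\mathcal G_L$ is dense in $\mathcal C(\X)$.

(i) The function $2-4\min\{1,\dist(\cdot,S_+)/\gamma\}$ equals $2c^*$ on $S$. It belongs to the set of $(4/\gamma)$-Lipschitz functions bounded by $2$. This set is compact, so finitely many unit balls with centres in $\mathcal G_L$ cover it. Let $W_*$ and $R_*$ bound the widths and parameters of these centres.

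(ii) Take $U_\pm,F$ from Lemma \ref{lem:sep}, and a continuous $h$ equal to $\pm2$ on $U_\pm$ and to $\eta$ on $F$. The restriction map $\mathcal G_L\to\R^F$ is linear with dense range, hence onto. Choose $e_z\in\mathcal G_L$ whose restriction is the indicator of $z\in F$, and choose $g_k\in\mathcal G_L$ converging uniformly to $h$. The networks $g_k+\sum_{z\in F}(h-g_k)(z)e_z$ equal $\eta$ on $F$ and converge uniformly to $h$. Any of them within distance $1$ of $h$ will do.
\end{proof}

Padding with zeros places $\theta_*$ in any wider architecture. Thus $|\theta_*|_p^p\le M_*$ for some $M_*=M_*(\sigma,d,L,\gamma,p)$ that does not depend on the widths.

\begin{lemma}\label{lem:gap}
Assume \textup{(A2)} and \textup{(S)}, take $\tau=D$ and $\beta=0$, and suppose that every $f\in\Hc$ is $\Lambda$-Lipschitz. Set $u=\min\{\delta,D\}$, $r=\min\{\gamma,u/(2\Lambda)\}$ and $t=u^2m(r)/4$. If $\Delta(f_{\theta_0})+\lambda|\theta_0|_p^p\le t/8$ for some $\theta_0\in\Theta$, then $\Prob(\Ec(\hat f)>0)\le\Pi_n(t)$.
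\end{lemma}

\begin{proof}
Suppose $c^*(x)f(x)\le0$ with $x\in S$ and $f\in\Hc$. Almost everywhere on $B(x,r)$ we have $c^*(x)f\le u/2$ and $c^*(x)\bar f\ge u$. By \eqref{eq:proj}, $\Delta(f)\ge t$. Now apply Theorem \ref{thm:general}(i).
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:all}}

Take $\theta_*$ from Lemma \ref{lem:realize}(i), so that $f_{\theta_*}=Dc^*$ on $S$.

(a) Since $D\le\delta$, we have $Dc^*=\clip_D(\eta)$ almost everywhere, so $\Delta(f_{\theta_*})=0$. Apply Lemma \ref{lem:gap} and \eqref{eq:complexity}.

(b) Let $a=\artanh\delta$, and choose $D_0\in(0,\delta]$ so that
\[
1-e^{aD_0}\sqrt{1-\delta^2}\ge(1-\eps/2)\big(1-\sqrt{1-\delta^2}\big).
\]
Fix $\rho$ in the class and a faulty $f\in\Hc$. On $S$ put $\phi=D-c^*f\ge0$, $M=\max_S\phi\ge D$ and $v=\phi/M\in[0,1]$. Within distance $r$ of a maximizer of $\phi$ we have $v\ge1-\Lambda r/D\ge1-\eps/2$. Hence $\Exp v(X)\ge(1-\eps/2)w$. With $\xi=c^*(X)Y$,
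\[
Z_f=(D-\phi-\xi)^2-(D-\xi)^2=\phi^2+2\phi(\xi-D)\ge2Mv(\xi-D).
\]
Moreover $\Exp[e^{-a\xi}\mid X]=\cosh a-|\eta(X)|\sinh a\le\sqrt{1-\delta^2}$. Convexity gives $e^{-av(\xi-D)}\le1-v+ve^{-a(\xi-D)}$, and so
\[
\Exp\,e^{-av(\xi-D)}\le1-\big(1-e^{aD}\sqrt{1-\delta^2}\big)\Exp v\le e^{-I((1-\eps)w,\delta)} .
\]
For $\zeta\ge0$, the event $\Exp_nZ_f\le\zeta$ implies $\Exp_n[v(\xi-D)]\le\zeta/(2D)$. By Markov's inequality its probability is at most $\exp\big(na\zeta/(2D)-nI((1-\eps)w,\delta)\big)$.

Comparison with $\theta_*$ gives $\Exp_nZ_{\hat f}\le\lambda_nM_*$. By \eqref{eq:complexity}, the faulty functions have a $(1/n)$-cover made of at most $(Kn)^P$ faulty functions. If $\hat f$ is faulty, some member $f$ of this cover has $\Exp_nZ_f\le\zeta_n:=\lambda_nM_*+4/n$. Therefore
\[
\Prob\big(\Ec(\hat f)>0\big)\le(Kn)^P\exp\big(na\zeta_n/(2D)-nI((1-\eps)w,\delta)\big).
\]
This bound does not depend on $\rho$, and $\zeta_n\to0$. \qed

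\subsubsection{Proof of Corollary \ref{cor:one}}

In both cases (A2) and (S) hold by Lemma \ref{lem:sep}. With $\tau=1$ and $\beta=0$ we have $\Delta(f)=\|f-\eta\|^2$.

(a) Lemma \ref{lem:realize}(ii) supplies $\theta_0$ with $\Delta(f_{\theta_0})=0$. Apply Lemma \ref{lem:gap}.

(b) By \citet[Theorem 2.1]{yang}, a $\mathcal C^s$ function on the Euclidean unit ball with $s>(d+3)/2$ has the form $\int\sigma(v\cdot(x,1))\,d\nu(v)$, where $\nu$ is a finite signed measure on the unit sphere of $\R^{d+1}$. Extending $\eta$ and rescaling, we get
\[
\eta(x)=\int\sigma\big(v\cdot(x/\sqrt d,1)\big)\,d\nu(v),\qquad x\in\X .
\]
Let $M$ be the total variation of $\nu$. Draw $v_1,\dots,v_W$ independently from $|\nu|/M$, and give the $j$th neuron the outer weight $(M/W)\frac{d\nu}{d|\nu|}(v_j)$. The resulting network $g$ has mean $\eta$ and variance at most $2M^2/W$ at each point. So some realization satisfies $\|\clip_1\circ\,g-\eta\|^2\le2M^2/W$. By homogeneity of the ReLU, it can be written with all parameters bounded by $R=\sqrt{M/W}$.

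Every function in $\Hc$ is Lipschitz with constant $dWR^2=dM$. Hence the number $t$ in Lemma \ref{lem:gap} does not depend on $W$. That lemma applies when $W\ge32M^2/t$ and $\lambda\le t/(16PR^p)$. \qed

\subsubsection{Proof of Theorem \ref{thm:tanh}(a)}

Take $\tau=2R$ and $\beta=R$. Since $\delta\ge3R$, we have $\eta_b=b+2Rc^*$ almost everywhere for every $|b|\le R$. We will use
\begin{equation}\label{eq:tail}
e^{-2u}\le1-\tanh u\le2e^{-2u}\qquad(u\ge0).
\end{equation}
As $\tanh$ never reaches $\pm1$, we cannot expect to represent $\bar f$. Instead we compare two errors that are both exponentially small in $W$, as in the analysis of margin maximizing losses \citep{rosset}.

\emph{Step 1: a good network.} The functions $\tanh(\omega\cdot x+b)$ with $|\omega|_\infty,|b|\le R$ span a dense subspace of $\mathcal C(\X)$. Indeed, let a finite signed measure $\nu$ annihilate them. The real analytic function $(\omega,b)\mapsto\int\tanh(\omega\cdot x+b)\,d\nu$ vanishes on a box, hence everywhere. Density of $\mathcal G_2$ then forces $\nu=0$.

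So some linear combination $g_0$ of $W_0$ such functions has $c^*g_0>0$ on $S$. Scale it so that its coefficients are bounded by $R$, and put $\kappa=\min_S(c^*g_0)/(2W_0)>0$. For $W\ge W_0$, the function $g=\lfloor W/W_0\rfloor g_0$ is realized with at most $W$ neurons and parameters bounded by $R$, and $c^*g\ge\kappa W$ on $S$. Letting both neurons of the second hidden layer receive $g$ shows that $f_0=b^*+2R\tanh g$ lies in $\Hc$. By \eqref{eq:tail}, $|f_0-\bar f|\le4Re^{-2\kappa W}$ almost everywhere, so
\begin{equation}\label{eq:good}
\Delta(f_0)\le16Re^{-2\kappa W}.
\end{equation}

\emph{Step 2: faulty networks.} Since $\tanh$ is odd, each $f\in\Hc$ can be written as
\[
f=b+v_1\tanh g_1+v_2\tanh g_2,\qquad|b|\le R,\quad0\le v_j\le R,
\]
where $g_1,g_2$ are $dWR^2$-Lipschitz. On $S$,
\[
c^*(b+2Rc^*-f)=\phi_1+\phi_2,\qquad\phi_j:=R-v_j\tanh(c^*g_j)\ge0 .
\]
Suppose $c^*(x)f(x)\le0$ with $x\in S$. Then $\phi_1(x)+\phi_2(x)\ge R$, so $v_j\tanh(c^*(x)g_j(x))\le R/2$ for some $j$. Put $r=\min\{\gamma,\kappa/(2dR^2)\}$, which does not depend on $W$. There are two cases.
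\begin{itemize}
\item If $c^*(x)g_j(x)>1$, then $v_j\le R/(2\tanh1)\le2R/3$. Hence $\phi_j\ge R/3$ on $S$.
\item Otherwise $c^*g_j\le1+\kappa W/2$ on $B(x,r)\cap S$. There, $\phi_j\ge R\big(1-\tanh(1+\kappa W/2)\big)$.
\end{itemize}
In both cases $\phi_j\ge Re^{-2-\kappa W}$ on $B(x,r)\cap S$. Since $|f|,|\eta_b|\le3R\le\delta/2$, we have almost everywhere
\[
(f-\eta)^2-(\eta_b-\eta)^2=(\phi_1+\phi_2)\big(2|\eta|-c^*f-c^*\eta_b\big)\ge\delta(\phi_1+\phi_2).
\]
By \eqref{eq:pointwise}, every faulty $f\in\Hc$ therefore has $\Delta(f)\ge t:=\delta R\,m(r)\,e^{-2-\kappa W}$.

\emph{Step 3: conclusion.} Fix $W\ge W_0$ with $e^{\kappa W}\ge256e^2/(\delta m(r))$. Then \eqref{eq:good} gives $\Delta(f_0)\le t/16$. For $\lambda\le t/(16P)$, Theorem \ref{thm:general}(i) yields $\Prob(\Ec(\hat f)>0)\le2(100K/t)^Pe^{-nt/600}$. \qed

\subsubsection{Proof of Theorem \ref{thm:tanh}(b)}

In this proof, implied constants depend only on $(d,s,q,C_0,H)$. Write $\eps=\eps_n=R$, which we may assume small, and take $\tau=2\eps$ and $\beta=\eps$.

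\emph{Step 1: approximation with bounded frequencies.} We reproduce a trigonometric polynomial by convolution and quadrature, an idea due to \citet{mhaskar}. Define the bijection $z:\X\to\X$ by $z_i(x)=\tanh(\eps x_i)/\tanh\eps$. Its inverse is $x_i=\eps^{-1}\artanh(z_i\tanh\eps)$, whose derivatives up to order $s$ are bounded uniformly in $\eps\le1/3$. So $\eta\circ z^{-1}$ extends to a $2\pi$-periodic function with $\mathcal C^s$ norm $\lesssim1$. By Jackson's theorem, such a function is within $\mathcal O(N^{-s})$ of a trigonometric polynomial of degree $N$ in each variable. Thus for an integer $N\asymp\eps^{-1/s}$,
\[
\sup_{x\in\X}\Big|\eta(x)-\sum_{|k|_\infty\le N}A_k\cos\big(k\cdot z(x)+\varphi_k\big)\Big|\le\eps,\qquad|A_k|\lesssim1,\quad|\varphi_k|\le\pi .
\]
The function $\psi(u)=\tanh(u+1)-\tanh(u-1)$ is even, Lipschitz and $\mathcal O(e^{-2|u|})$. It is the convolution of $\cosh^{-2}$ with the indicator of $[-1,1]$, so $\kappa_0:=\int\psi(u)\cos u\,du=2\pi\sin(1)/\sinh(\pi/2)\ne0$. Hence
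\[
\cos u=\kappa_0^{-1}\int_\R\psi(u-v)\cos v\,dv .
\]
Let $|u|\le dN+\pi$. Restricting the integral to $|v|\le(d+1)N$ costs $\mathcal O(e^{-2N})$. Replacing it by a Riemann sum of mesh $N^{-s-d-2}$ costs $\mathcal O(N^{-s-d-1})$. Summed over $k$, these errors are $\mathcal O(N^{-s-1})$, which is at most $\eps$ for small $\eps$. We obtain
\[
G(x)=\sum_{j=1}^J\alpha_j\tanh\big(k_j\cdot z(x)+b_j\big),\qquad\sup|G-\eta|\le2\eps,
\]
with $J\lesssim N^{s+2d+3}$, $|\alpha_j|\le1$ and $|k_j|_\infty,|b_j|\le(d+2)N$.

\emph{Step 2: realization with small weights.} Put $\ell=(q+2)\log(1/\eps)$ and
\[
M_1=\Big\lceil\frac{(d+2)N}{\eps\tanh\eps}\Big\rceil,\qquad M_2=\lceil\ell/\eps^2\rceil,\qquad W_1=(d+1)M_1,\qquad W_2=JM_2 .
\]
Both widths are polynomial in $1/\eps$, and $1\le W_1\eps^2\asymp N$. The first layer contains $M_1$ copies of each of $\tanh(\eps x_1),\dots,\tanh(\eps x_d)$ and of the constant $\tanh\eps$. Spreading coefficients equally over the copies, we form each $k_j\cdot z(x)+b_j$ with weights bounded by $\eps$. The second layer contains $M_2$ copies of each neuron of $G$. In the same way, both neurons of the third layer can receive $g=(\ell/\eps)G$. Thus $f_0=b^*+2\eps\tanh g$ lies in $\Hc$.

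Where $|\eta|\ge3\eps$ we have $\bar f=b^*+2\eps\sgn\eta$ and $g\sgn\eta\ge\ell$, so $|f_0-\bar f|\le4\eps e^{-2\ell}$. Elsewhere $|f_0-\eta|\le6\eps$. By (A1),
\begin{equation}\label{eq:approx}
\Delta(f_0)\le16\eps e^{-2\ell}+36\eps^2C_0(3\eps)^q\lesssim\eps^{q+2}.
\end{equation}

\emph{Step 3: covering numbers.} Counting parameters would be too crude, so we use analyticity. For complex $u$ with $|\Imag u|\le\pi/4$ we have $|\tanh u|\le1$ and $|\tanh'u|\le2$, and hence $|\Imag\tanh u|\le2|\Imag u|$. Put $h=1/(4dW_1\eps^2)\asymp1/N$. Take any $\theta\in\Theta$ and $x\in\mathbb C^d$ with $|\Imag x|_\infty\le h$. The inputs of the first layer have imaginary part at most $d\eps h\le1/4$ in modulus. Those of the second layer have imaginary part at most $2dW_1\eps^2h=1/2$. So the inputs $g_1,g_2$ of the third layer are holomorphic on this strip and bounded by $Q:=W_2+1$.

Partition $\X$ into $\mathcal O(N^d)$ cubes of side at most $h$. On a cube with centre $x_0$, expand $g_j$ in powers of $(x-x_0)/h\in[-\frac12,\frac12]^d$. The coefficients are real, and bounded by $Q$ by Cauchy's estimates. Discarding the monomials of degree at least $k$ in some variable costs at most $Qd2^{d-k}$. This is at most $\eps^{q+3}$ for some $k\asymp\log(1/\eps)$. Round the remaining $k^d$ coefficients, and the three parameters of the output layer, to multiples of $\eps^{q+3}$. Altogether $f_\theta$ changes by $\mathcal O(\eps^{q+3})$. Moving the centres of the resulting cover into $\Hc$ at most doubles its radius. For small $\eps$ we conclude that
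\begin{equation}\label{eq:entropy}
\log\Cov(\Hc,\eps^{q+2})\lesssim N^dk^d\log(Q/\eps^{q+3})\lesssim\eps^{-d/s}\log^{d+1}(1/\eps).
\end{equation}

\emph{Step 4: conclusion.} Let $t=C_1\eps^{q+2}$, with $C_1\ge100$ a large constant. By \eqref{eq:approx} and $\lambda|\theta|_p^p\le\lambda P\le\eps^{q+2}$, Theorem \ref{thm:general}(i) applies. The definition of $\eps$ gives $n\eps^{q+2}=\eps^{-d/s}\log^{d+1}n$. So \eqref{eq:entropy} yields $\Pi_n(t)\le1/n$ once $C_1$ is large enough. By Theorem \ref{thm:general}(ii) and (A1),
\[
\Exp\,\Ec(\hat f)\le t/\eps+C_0\eps^{q+1}+1/n\lesssim\eps^{q+1}.
\]
This is the claimed bound. \qed

\subsubsection{Proof of Theorem \ref{thm:decay}}

We may assume $S\ne\emptyset$. The objective is continuous and coercive, so a minimizer exists. Its value at $\theta=0$ is $1$, so $\hat\theta$ lies in $\Theta:=\{|\theta|_p^p\le1/\lambda\}$. We apply Theorem \ref{thm:general} on this set, with $\tau=\lambda$ and $\beta=0$. As $p\le2$, each weight matrix has operator norm at most $|\theta|_2\le|\theta|_p$. Hence
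\begin{equation}\label{eq:lip}
f_\theta\ \text{ is }\ \sqrt d\,|\theta|_p^L\text{-Lipschitz}.
\end{equation}
Any class of $\Lambda$-Lipschitz functions from $\X$ to $[-1,1]$ has $\log\Cov(\cdot,\eps)\le C_d'(\Lambda/\eps)^d$ for $\eps\le1\le\Lambda$ \citep{kolmogorov}. So $\log\big(2\Cov(\Hc,\lambda^2/4)\big)\le C_d\lambda^{-d(2+L/p)}$, whatever the widths.

Take $\theta_*$ from Lemma \ref{lem:realize}(i). Multiply each weight matrix by $\lambda^{1/L}$ and the $l$th bias vector by $\lambda^{l/L}$. The resulting $\theta_0$ has $g_{\theta_0}=\lambda g_{\theta_*}$ and $|\theta_0|_p^p\le M_*\lambda^{p/L}$, so $\theta_0\in\Theta$ for small $\lambda$. We have $f_{\theta_0}=\bar f$ almost everywhere on $\{|\eta|\ge\lambda\}$, and $|f_{\theta_0}-\eta|\le2\lambda$ elsewhere. Since $p\le L$,
\[
\Delta(f_{\theta_0})+\lambda|\theta_0|_p^p\le4\lambda^2+M_*\lambda^{1+p/L}\le t/8,\qquad t:=A\lambda^{1+p/L},\quad A:=8(4+M_*).
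\]
As $t\ge32\lambda^2$, the quantity $\Pi_n(t)$ is at most the bound in the theorem. It remains to show that $\hat f$ is not faulty when $\Delta(\hat f)+\lambda|\hat\theta|_p^p<t$.

On that event $|\hat\theta|_p^p\le A\lambda^{p/L}$, so by \eqref{eq:lip} the function $\hat f$ is $\sqrt dA^{L/p}\lambda$-Lipschitz. Set
\[
r=\min\big\{\gamma,(2\sqrt dA^{L/p})^{-1}\big\},\qquad v=\inf_{x\in S}\int_{B(x,r)}|\eta|\,d\rho_X .
\]
Neither number depends on $\lambda$ or on the widths, and $v>0$ by the argument that gave $m(r)>0$. Suppose $y\hat f(x)\le0$, where $x\in S$ and $y=c^*(x)$. Then $y\hat f\le\lambda/2$ on $B(x,r)$. Almost everywhere on this ball, the integrand of \eqref{eq:pointwise} is at least
\[
(\hat f-\eta)^2-(\lambda y-\eta)^2=\hat f^2-\lambda^2+2|\eta|(\lambda-y\hat f)\ge\lambda|\eta|-\lambda^2 .
\]
Hence $\Delta(\hat f)\ge\lambda v-\lambda^2$. This contradicts $\Delta(\hat f)<t$ as soon as $\lambda+A\lambda^{p/L}\le v$.

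For the last assertion, note that $\lambda_n\to0$, that $\lambda_n^{-d(2+L/p)}=o(n\lambda_n^2)$, and that $h_n\le n\lambda_n^3=o(n\lambda_n^2)$. \qed

\subsection{Lower bounds}

Both proofs are standard reductions to hypothesis testing. Let $e_1=(1,0,\dots,0)$.

\subsubsection{Proof of Theorem \ref{thm:lower}}

Let $\rho_\pm$ have marginal mass $1-w$ at $0$ and $w$ at $e_1$, with $\eta(0)=\delta$ and $\eta(e_1)=\pm\delta$. Both belong to $\mathcal P(\delta,\gamma,r,w)$, and $\eta$ can be taken affine. The value $\hat c_n(e_1)$ is a test between them, and each error costs $w\delta$ in excess risk.

By Chernoff's theorem \citep[Section 11.9]{cover}, the smallest possible sum of the two error probabilities is $e^{o(n)}\big(\min_{0\le u\le1}\sum\rho_+^u\rho_-^{1-u}\big)^n$. The inner sum is convex in $u$ and symmetric about $1/2$. Its minimum is therefore $1-w+w\sqrt{1-\delta^2}=e^{-I(w,\delta)}$, which proves the first bound.

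For $w=1/n$, the point $e_1$ is absent from the sample with probability $(1-1/n)^n\ge1/4$. On this event the two laws of the sample agree. So one of the error probabilities is at least $1/8$, which proves the second bound. \qed

\subsubsection{Proof of Theorem \ref{thm:universal}}

Let $\rho_X$ give mass $2^{-j}$ to $z_j=2^{-j}e_1$ for $j\ge1$, and let $\rho_0$ have $\eta\equiv\delta$. Let $\rho_j$ differ from $\rho_0$ only in that $\eta(z_j)=-\delta$. Since $z_j$ is isolated in the support, a smooth bump shows that $\rho_j\in\mathcal Q$.

Fix $j$ and let $E_n=\{\hat c_n(z_j)=-1\}$. Consistency under $\rho_j$ gives $\rho_j^{\otimes n}(E_n)\to1$. The data processing inequality for the Kullback--Leibler divergence gives
\[
\rho_j^{\otimes n}(E_n)\log\frac1{\rho_0^{\otimes n}(E_n)}-\log2\le n\,\mathrm{KL}(\rho_j\|\rho_0)=n2^{-j}\delta\log\frac{1+\delta}{1-\delta}.
\]
Since $\Exp_{\rho_0}\Ec(\hat c_n)\ge2^{-j}\delta\,\rho_0^{\otimes n}(E_n)$, we obtain
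\[
\liminf_{n\to\infty}\frac1n\log\Exp_{\rho_0}\Ec(\hat c_n)\ge-2^{-j}\delta\log\frac{1+\delta}{1-\delta}.
\]
Letting $j\to\infty$ completes the proof. \qed

\end{document}
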